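# Optimal Private Sampling in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider locally private sampling from a high-dimensional distribution $P$ that is available only through its conditionals, as an autoregressive model is. The known optimal samplers project $P$ onto a mollifier around a public distribution $P_0$, which requires an integral over the whole sample space. We construct a sampler that reads one conditional per coordinate and never backtracks. In every dimension it satisfies $\varepsilon$-local differential privacy (LDP), and on every input its total variation error is at most twice that of the projection. The factor $2$ is optimal: any smaller factor requires exponentially many queries, even with backtracking. For KL divergence, one pass at privacy level $\varepsilon+3$ is at least as accurate, on every input, as the projection at level $\varepsilon$. At level $\varepsilon+s$ with $s\le\min\{\varepsilon,1\}$, the best one-pass approximation factor is $\Theta(\min\{\varepsilon,1\}/s)$. Finally, when each conditional of $P$ lies near the corresponding conditional of $P_0$, we determine the exact local minimax risk under functional LDP for every $f$-divergence, and we attain it in one pass.

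## 1 Introduction

Local differential privacy [12] lets a client release information without trusting its recipient. In *locally private sampling* [10], the client holds a distribution $P$ and releases a sample that should look like a draw from $P$. Park, Asoodeh and Lee [15] found the minimax-optimal samplers. Ghoukasian, Lee and Asoodeh [8] then treated functional LDP and neighborhoods of a public distribution $P_0$. Under pure LDP, the pointwise optimal sampler in both works has density

$$q(x)=\mathrm{clip}\big(p(x)/r_P;\ a\,p_0(x),\ b\,p_0(x)\big),\qquad b=e^\varepsilon a, \tag{1}$$

where $r_P$ is a normalizing constant.

The constant $r_P$ depends on all of $P$, and [8, Section 7] identifies the cost of this clipping as an obstacle to high-dimensional use. The obstacle is serious for a motivating application, in which $P$ is a personalized language model and $P_0$ is a public one. There the sample space is exponentially large and only next-token distributions are available. In a conversation, each token must also be sent before later prompts are known. One can privatize each token separately and compose, but composition is suboptimal even for independent tokens [1].

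We ask how much of the optimal accuracy survives when a sampler must be efficient, or must work token by token. The loss turns out to be independent of the dimension, and we determine it.

**Contributions.**

- We give a closed-form one-pass $\varepsilon$-LDP sampler whose total variation error is within a factor $2$ of the projection, for all $P$, $P_0$ and $n$. Any better factor needs $\Omega(2^{n/2})$ queries on $\{0,1\}^n$. In particular, (1) has no exact implementation with polynomially many queries (Section 3).
- We find the order of the trade-off between additional privacy budget and one-pass accuracy for KL and other standard $f$-divergences. Consequently, *every* $\varepsilon$-LDP sampler with densities is matched in KL divergence, input by input, by a one-pass $(\varepsilon+3)$-LDP sampler (Section 4).
- We solve the local minimax problem of [8] for dependent sequences of any length, under every trade-off function and every $f$-divergence. Here one pass loses nothing (Section 5).

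**Related work.** Asoodeh [1] studies the release of a batch approximating $P^{\otimes n}$ under pure LDP. For densities between $c_1h$ and $c_2h$, he obtains the exact minimax total variation risk by applying (1) to the joint density. He treats all $f$-divergences when $c_1=0$. Theorem 5.2 covers all $c_1$ and all $f$, allows dependent targets, and needs no input-dependent normalizing constant. Lee, Ghoukasian and Asoodeh [13] compose optimal single-sample mechanisms under approximate and Rényi LDP.

Decoders that keep a language model near a reference model appear in private prediction [7] and copyright protection [9, 18]. They rely on per-step budgets or on rejection of whole sequences. We know of no earlier token-by-token sampler with a dimension-free guarantee relative to the sequence-level optimum.

Several of our ingredients have precedents. Realized privacy loss is tracked by the filters of Pan [14] and of Taylor, Vippathalla and Coon [17]. Stopping a likelihood ratio at two barriers is Wald's sequential test. Our removal of its overshoot is a discrete form of Skorokhod embedding [3]; see [6] for a different way to avoid overshoot in testing. Section 5 uses the simulation by randomized response from the optimal composition theorem [11], together with classical group averaging.

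**Notation.** We write $(t)_+=\max\{t,0\}$, $[k]=\{1,\dots,k\}$ and $\mathrm{clip}(t;a,b)=\max\{a,\min\{b,t\}\}$. Expectation under $P_0$ is $\mathbb E_0$, and $L=p/p_0$ when $P\ll P_0$. Logarithms are natural.

## 2 Preliminaries

The alphabet $\mathcal X$ is a finite set with counting measure, or $\mathbb R^d$ with Lebesgue measure. An input $P$ on $\mathcal X^n$ is specified by measurable conditional densities $p(x_t\mid x_{<t})$. For a prefix $y$, the product of its conditionals is $p(y)$, with $p(\emptyset)=1$. The public distribution $P_0$ is specified in the same way and is known. The output law of a sampler $\mathbf Q$ on input $P$ is $\mathbf Q(P)$.

**Definition 2.1 (Privacy).** A sampler is $\varepsilon$-LDP if $\mathbf Q(P)\le e^\varepsilon\mathbf Q(P')$ for all $P,P'$. Let $g$ be a trade-off function, that is, a convex, continuous, non-increasing function on $[0,1]$ with $0\le g(u)\le1-u$. A sampler is $g$-FLDP [4, 8] if every test between two of its output laws with type I error $u$ has type II error at least $g(u)$.

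Put $E_\lambda(Q\|Q')=\sup_A\{Q(A)-\lambda Q'(A)\}$ and $\delta_g(\lambda)=\sup_u\{1-\lambda u-g(u)\}$. Since $g$ is the supremum of its non-increasing affine minorants, $g$-FLDP is equivalent to

$$E_\lambda\big(\mathbf Q(P)\,\|\,\mathbf Q(P')\big)\le\delta_g(\lambda)\quad\text{for all }P,P'\text{ and }\lambda\ge0. \tag{2}$$

**Definition 2.2 ($f$-divergence).** For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $F(u,v)=vf(u/v)$, extended to the boundary in the usual way. Then $D_f(P\|Q)=\int F(p,q)$.

We use joint convexity, lower semicontinuity and the data processing inequality for $f$-divergences [5]. For KL divergence we take $f(t)=t\log t-t+1$.

**Definition 2.3 (Access).** A *query* is a prefix $y$, and its answer is $p(\cdot\mid y)$. A sampler is *one-pass* if, for $t=1,\dots,n$, it queries its own output $x_{<t}$ and then irrevocably emits $x_t$, making no other queries.

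**Definition 2.4 (Competitiveness).** For $0\le a\le1\le b<\infty$, let

$$\mathcal M_{a,b}=\{Q:\ aP_0\le Q\le bP_0\},\qquad \mathrm{OPT}_f(P)=\inf_{Q\in\mathcal M_{a,b}}D_f(P\|Q),$$

where $Q$ ranges over probability distributions. A sampler is *$K$-competitive for $D_f$* if $D_f(P\|\mathbf Q(P))\le K\,\mathrm{OPT}_f(P)$ for every $P\ll P_0$.

In Sections 3 and 4 we write $\varepsilon=\log(b/a)$ when $a>0$. Any sampler with values in the mollifier $\mathcal M_{a,b}$ is then $\varepsilon$-LDP. On the classes considered in [8, 15], the sampler (1) attains $\mathrm{OPT}_f(P)$ for every $f$ [15, Proposition C.8].

## 3 Optimal efficient sampling under pure LDP

Our sampler follows $P$ until a hidden random time and follows $P_0$ afterwards. A single symbol can move the likelihood ratio far outside $[a,b]$. We pool such symbols with enough of the others that each pool has likelihood ratio exactly $a$ or $b$.

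Call a prefix $y$ *safe* if $ap_0(y)\le p(y)\le bp_0(y)$. The empty prefix is safe. At a safe prefix, define the functions $u(x)=p(yx)$ and $v(x)=p_0(yx)$ of the next symbol. With $0/0=0$, set

$$\theta=\frac{\int(u-bv)_+}{\int(bv-u)_+},\qquad D=(1-\theta)\int(av-u)_+,\qquad \eta=\frac{D}{D+p(y)-ap_0(y)}.$$

Safety gives $\theta,\eta\in[0,1]$. Define three weights, which sum to one:

$$\begin{aligned}
w^0&=(1-\eta)(1-\theta)\,\mathbf 1\{av\le u\le bv\},\\
w^+&=(1-\eta)\big(\theta+(1-\theta)\mathbf 1\{u>bv\}\big),\\
w^-&=\eta+(1-\eta)(1-\theta)\,\mathbf 1\{u<av\}.
\end{aligned}\tag{3}$$

**The switching sampler $\mathbf S_{a,b}$.** At the current prefix $y$, draw the next symbol together with a hidden label in $\{0,+,-\}$, using the respective joint densities

$$\frac{w^0u}{p(y)},\qquad \frac{b\,w^+v}{p(y)},\qquad \frac{a\,w^-v}{p(y)}.$$

Emit the symbol. If the label is $0$, repeat at the new prefix. Otherwise, draw all remaining symbols from $P_0$.

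Lemma A.1 shows that these densities have total mass one. A step uses only the running ratio $p(y)/p_0(y)$ and the two current conditionals. On a finite alphabet it takes $O(|\mathcal X|)$ arithmetic operations.

**Theorem 3.1.** *For all $n$, $P_0$ and $P$, we have $\mathbf S_{a,b}(P)\in\mathcal M_{a,b}$ and*

$$D_{\rm TV}\big(P,\mathbf S_{a,b}(P)\big)\le\int(p-bp_0)_++\int(ap_0-p)_+\le2\,\mathrm{OPT}_{\rm TV}(P). \tag{4}$$

*In particular, $\mathbf S_{a,b}$ is $\varepsilon$-LDP when $a>0$. When $a=0$, its error equals $\mathrm{OPT}_{\rm TV}(P)$.*

The rule does not depend on $n$, so the theorem holds for all lengths at once. It also covers adaptive prompts. A symbol supplied by another party is a step at which $P$ and $P_0$ have the same conditional. At such a step $w^0=1$ and the ratio is unchanged, so the sampler need not know how the symbol was chosen. The case $a=0$ is the max-divergence constraint used for near access-freeness [18].

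The factor $2$ might appear to be the price of having no lookahead. The next theorem shows that every efficient sampler pays it.

**Theorem 3.2.** *Let $0<a<1<b$. There is $c=c(a,b)>0$ such that, for all large $n$, the following holds for a product distribution $P_0$ on $\{0,1\}^n$. If an $\varepsilon$-LDP sampler always makes at most $T$ adaptive queries and is $K$-competitive in total variation with $K<2$, then*

$$T\ge\tfrac18\sqrt{(2-K)c}\;2^{n/2}.$$

*If $1/\gamma<a$ and $b<\gamma$, the same holds, with $c=c(a,b,\gamma)$, for inputs restricted to $N_\gamma(P_0)=\mathcal M_{1/\gamma,\gamma}$.*

The last statement applies with $K=1$ to the finite-space version of the locally optimal sampler in [8, Theorem 5.1].

## 4 One-pass sampling under general $f$-divergences

In this section $a>0$. The benchmark remains the projection onto $\mathcal M_{a,b}$, but the one-pass sampler may use a slightly larger budget.

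**Theorem 4.1.** *For every $n$ and $P_0$, the following hold for KL divergence.*

1. *For $s>0$, the sampler $\mathbf S_{ae^{-s/2},\,be^{s/2}}$ is $(\varepsilon+s)$-LDP and $(1+2\varepsilon/s)$-competitive.*
2. *The sampler $\frac12\mathbf S_{a/3,\,eb}+\frac12\mathbf S_{0,\,eb}$ is $(\varepsilon+1+\log6)$-LDP and $1$-competitive.*
3. *For $0<s\le1$, a finite mixture of switching samplers is $(\varepsilon+s)$-LDP and $(96/s)$-competitive.*

A mixture is run by secretly choosing one component at the start, so it is one-pass. Every pure LDP sampler takes values in some mollifier, which gives the following consequence.

**Corollary 4.2.** *Let $\mathbf Q$ be any $\varepsilon$-LDP sampler, on any class of inputs, whose outputs have densities. There are one-pass samplers $\mathbf S$ and $\mathbf S'$, respectively $\varepsilon$-LDP and $(\varepsilon+3)$-LDP, such that every input $P$ satisfies*

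$$D_{\rm TV}(P,\mathbf S(P))\le2D_{\rm TV}(P,\mathbf Q(P)),\qquad D_{\rm KL}(P\|\mathbf S'(P))\le D_{\rm KL}(P\|\mathbf Q(P)).$$

The first sampler in Theorem 4.1 works for many divergences simultaneously. Call $f$ *regular* if $f(t)>0$ for $t\ne1$ and, for some $C$,

$$f(2t)\le Cf(t)\ \ (t\ge2),\qquad f(t/2)\le Cf(t)\ \ (t\le1/2).$$

Total variation, both KL divergences, squared Hellinger distance and $\chi^2$-divergence have regular generators. For $0<r<1$, put

$$\omega_f(r)=\frac r{\min\{f(1-r),f(1+r)\}}.$$

**Theorem 4.3.** *Let $0<s\le1$. For every $n$, $P_0$ and regular $f$, the sampler $\mathbf S_{ae^{-s/2},\,be^{s/2}}$ is $C_{f,a,b}\,\omega_f(s/3)$-competitive for $D_f$.*

**Theorem 4.4.** *Let $0<a<1<b$ and let $P_0$ be uniform on $[0,1]^2$. Suppose a one-pass $(\varepsilon+s)$-LDP sampler is $K$-competitive for $D_f$.*

1. *If $f$ is regular and differentiable at $1$, and $0<s\le1/8$, then $K\ge c_{f,a,b}\,\omega_f(4s)$ with $c_{f,a,b}>0$. For $s=0$, no finite $K$ is possible.*
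2. *For KL divergence and $0<s\le\min\{\varepsilon,1\}$, we have $K\ge\min\{\varepsilon,1\}/(320s)$.*

Thus, for $s\le\min\{\varepsilon,1\}$, the best KL factor valid for all $n$ and $P_0$ is $\Theta(\min\{\varepsilon,1\}/s)$, with absolute constants. For fixed $a,b$ and any regular $f$ with $0<f''(1)<\infty$, the best factor is $\Theta(1/s)$ as $s\to0$.

## 5 Local minimax-optimal sampling of sequences under functional LDP

Let $\mathcal X=\mathbb R^d$ and $0\le c_1<1<c_2$. Consider the neighborhood

$$\mathcal N=\big\{P:\ c_1p_0(\cdot\mid y)\le p(\cdot\mid y)\le c_2p_0(\cdot\mid y)\text{ for every prefix }y\big\}.$$

For $n=1$ and $(c_1,c_2)=(1/\gamma,\gamma)$, this is the neighborhood $N_\gamma(P_0)$ of [8]. Define

$$\mathcal R(g,f)=\inf_{\mathbf Q}\ \sup_{P\in\mathcal N}D_f(P\|\mathbf Q(P)),$$

where the infimum is over all $g$-FLDP samplers, with unrestricted access to $P$. Put

$$\alpha=\frac{1-c_1}{c_2-c_1},\qquad \beta_0=\mathrm{Ber}(\alpha)^{\otimes n},\qquad \beta_1=\mathrm{Ber}(c_2\alpha)^{\otimes n}.$$

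**The latent-bit sampler $\mathbf B_\pi$.** Fix a distribution $\pi$ on $\{0,1\}^n$ and secretly draw $z\sim\pi$. At step $t$, draw $x_t$ from $\kappa_{z_t}(\cdot\mid x_{<t})$, where

$$\kappa_1(\cdot\mid y)=\frac{p(\cdot\mid y)-c_1p_0(\cdot\mid y)}{1-c_1},\qquad \kappa_0(\cdot\mid y)=\frac{c_2p_0(\cdot\mid y)-p(\cdot\mid y)}{c_2-1}.$$

If a conditional violates the bounds defining $\mathcal N$, first replace it by $p_0(\cdot\mid y)$. This sampler is one-pass. For $n=1$ it has the form of the linear sampler in [8].

As in [8], suppose that $k=1/\alpha$ is an integer. Let $\psi=\pi/\beta_0$. For $\lambda\ge0$, define $V_n(z,z')=(\psi(z)-\lambda\psi(z'))_+$. For strings $z,z'$ of length $t-1$, define

$$V_{t-1}(z,z')=\frac1k\max\left\{\begin{aligned}&V_t(z1,z'1)+(k-1)V_t(z0,z'0),\\&V_t(z1,z'0)+V_t(z0,z'1)+(k-2)V_t(z0,z'0)\end{aligned}\right\}. \tag{5}$$

Write $\delta_\pi(\lambda)=V_0$, and let $\Pi_g=\{\pi:\delta_\pi(\lambda)\le\delta_g(\lambda)\text{ for all }\lambda\ge0\}$. This set is compact and convex, and it contains $\beta_0$.

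**Theorem 5.1.** *Suppose $1/\alpha\in\mathbb N$. For all $n$, $P_0$, $g$ and $f$,*

$$\mathcal R(g,f)=\min_{\pi\in\Pi_g}D_f(\beta_1\|\pi).$$

*For any minimizer $\pi$, the one-pass sampler $\mathbf B_\pi$ is $g$-FLDP on all inputs and attains this risk.*

The program depends on neither $P$ nor $P_0$. Under pure LDP it reduces to $n+2$ variables, and integrality is not needed.

**Theorem 5.2.** *For all $0\le c_1<1<c_2$ and all $f$, the $\varepsilon$-LDP minimax risk on $\mathcal N$ equals*

$$\min_{a,\ \mu}\Big\{D_f\big(\mathrm{Bin}(n,c_2\alpha)\,\|\,\mu\big):\ a\,\mathrm{Bin}(n,\alpha)\le\mu\le e^\varepsilon a\,\mathrm{Bin}(n,\alpha)\Big\},$$

*where $a\in[e^{-\varepsilon},1]$ and $\mu$ is a distribution on $\{0,\dots,n\}$. It is attained by $\mathbf B_\pi$, where $\pi$ draws the number of ones from an optimal $\mu$ and places them uniformly. If $P_0=H^{\otimes n}$, the minimax risk over the i.i.d. members of $\mathcal N$ has the same value.*

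## 6 Limitations and future direction

Theorem 3.2 concerns the worst-case number of queries, and its hard inputs have exponentially small optimal error. It does not exclude backtracking samplers with a small additive error or a small expected number of queries. For one-pass samplers, the factor $2$ is necessary even at constant error (Appendix B.2).

The reference distribution in Corollary 4.2 is derived from $\mathbf Q$, and its conditionals may be hard to compute. For general $g$, the program in Theorem 5.1 has $2^n$ variables, and we do not know whether it can be solved in polynomial time. Implementations must hide the labels and latent bits, including from timing observations. We have not evaluated the samplers on trained models.

---

**Roadmap of Appendix.** Appendix A proves three lemmas. Appendix B proves the results of Sections 3–5 in order.

## A Preliminary results

**Lemma A.1.** *The sampler $\mathbf S_{a,b}$ is well defined. There are nonnegative functions $W^0,W^+,W^-$ on $\mathcal X^n$, summing to one, such that its output density is*

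$$q=W^0p+(bW^++aW^-)p_0. \tag{6}$$

*Moreover, $W^0=0$ unless $ap_0\le p\le bp_0$, and*

$$\int W^+(p-bp_0)=0,\qquad\int W^-(p-ap_0)=0. \tag{7}$$

*The corresponding functions $\tilde W$ for $\mathbf S_{0,b}$ satisfy $\tilde W^-=0$, $\tilde W^0\ge W^0$ and $\tilde W^+\ge W^+$.*

*Proof.* At a safe prefix, the definitions of $\theta$ and $\eta$ give

$$\begin{aligned}
\int w^+(u-bv)&=(1-\eta)\Big[\int(u-bv)_+-\theta\int(bv-u)_+\Big]=0,\\
\int w^-(u-av)&=\eta\big(p(y)-ap_0(y)\big)-(1-\eta)D=0.
\end{aligned}\tag{8}$$

Hence $\int(w^0u+bw^+v+aw^-v)=\int u=p(y)$, so each step has total mass one. After label $0$, the new prefix is almost surely safe and has positive density under $P$.

Write $w_t^0,w_t^\pm$ for the weights at prefix $x_{<t}$, evaluated at $x_t$. At unsafe prefixes set $w^0=1$ and $w^\pm=0$. Define

$$W^0=\prod_{t\le n}w^0_t,\qquad W^\pm=\sum_{t\le n}w_t^\pm\prod_{j<t}w^0_j.$$

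These sum to one by telescoping. By induction, $\prod_{j\le t}w_j^0$ vanishes unless all prefixes of $x_{\le t}$, including itself, are safe.

Also by induction, the density of emitting $x_{\le t}$ with all labels $0$ is $p(x_{\le t})\prod_{j\le t}w^0_j$. The density of emitting $x$ with label $+$ at time $t$ is therefore $b\,p_0(x)\,w_t^+\prod_{j<t}w_j^0$. The same holds for label $-$, with $a$ in place of $b$. If $p(x_{<t})=0$, these expressions vanish almost everywhere by (8). Summing gives (6).

To obtain (7), integrate the $t$-th term first over $x_{>t}$ and then over $x_t$, using (8).

Finally, a prefix that is safe for $(a,b)$ is safe for $(0,b)$. Replacing $a$ by $0$ leaves $\theta$ unchanged and makes $\eta=0$. By (3), this sets $w^-=0$ and does not decrease $w^0$ or $w^+$. The last claim follows. ∎

**Lemma A.2.** *Let $a>0$, $f\ge0$ and $P\ll P_0$. Put $\phi(l)=F(l,\mathrm{clip}(l;a,b))$ and $\Phi=\mathbb E_0\phi(L)$. Then $\Phi\le\mathrm{OPT}_f(P)$. For KL divergence and every $r>0$,*

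$$\phi(l)\ge r\big[(l-be^r)_++(ae^{-r}-l)_+\big]. \tag{9}$$

*Proof.* The nonnegative convex function $F(l,\cdot)$ vanishes at $l$, so its minimum over $[a,b]$ is $\phi(l)$. This proves the first claim. For KL divergence, $\phi'(l)=\log(l/\mathrm{clip}(l;a,b))$. This is at least $r$ above $be^r$ and at most $-r$ below $ae^{-r}$. Since $\phi\ge0$, (9) follows. ∎

**Lemma A.3.** *Let $0<a<1<b$ and $\xi=(1-a)/(b-a)$. Suppose $\mathcal X^n$ has a finite partition into sets of $P_0$-mass at most $\min\{\xi,1-\xi\}$. Let $\mathbf Q$ be $(\varepsilon+s)$-LDP and $K$-competitive, with $K<\infty$, for some $f$ that is positive away from $1$. Then $\mathbf Q(P)=P$ on $\mathcal M_{a,b}$, and every input satisfies*

$$ae^{-s}P_0\le\mathbf Q(P)\le be^sP_0.$$

*Proof.* On $\mathcal M_{a,b}$ we have $\mathrm{OPT}_f=0$, which gives the first claim. Let $P_0(A)\le\min\{\xi,1-\xi\}$. The distribution with likelihood ratio $a$ on $A$ and constant ratio elsewhere belongs to $\mathcal M_{a,b}$. So does the one with ratio $b$ on $A$. Privacy relative to these two inputs gives

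$$e^{-\varepsilon-s}\,bP_0(A)\le\mathbf Q(P)(A)\le e^{\varepsilon+s}aP_0(A).$$

Every event is a finite disjoint union of such sets $A$. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 3.1

By Lemma A.1, $q$ is pointwise a convex combination of numbers in $[ap_0,bp_0]$. Hence the output lies in $\mathcal M_{a,b}$. Moreover,

$$p-q=W^+(p-bp_0)+W^-(p-ap_0).$$

Both terms integrate to zero by (7), so the positive and negative parts of each have equal mass. Therefore

$$\tfrac12\int|p-q|\le\int W^+(p-bp_0)_++\int W^-(ap_0-p)_+.$$

This gives the first inequality in (4). For any $Q'\in\mathcal M_{a,b}$, we have $(p-bp_0)_+\le(p-q')_+$ and $(ap_0-p)_+\le(q'-p)_+$. Each integral in (4) is thus at most $\mathrm{OPT}_{\rm TV}(P)$. The second vanishes when $a=0$. ∎

### B.2 Proof of Theorem 3.2

**Step 1: The inputs.** Let $\xi=(1-a)/(b-a)$ and $P_0=\mathrm{Ber}(\xi)\otimes\mathrm{Ber}(1/2)^{\otimes(n-1)}$. Put $H=\{x_1=1\}$ and $G=\{x_1=0\}$. Let $P^\circ$ equal $bP_0$ on $H$ and $aP_0$ on $G$. This is a probability distribution in $\mathcal M_{a,b}$. Set

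$$N=2^{n-2},\qquad c=\min\{1-a,\ b-1,\ a(1-\xi)\},\qquad m=\frac c{2N}.$$

Choose prefixes $u,v$ of length $n-1$ independently and uniformly, with $u_1=1$ and $v_1=0$. Each has $N$ possible values. Define three modifications of $P^\circ$:

- $P^u$ moves mass $m$ from $u0$ to $u1$;
- $P^v$ moves mass $m$ from $v0$ to $v1$;
- $P^{uv}$ makes both moves.

Each move changes the answer to exactly one query. The proof also works for any smaller $c>0$, and a small enough $c=c(a,b,\gamma)$ puts all these inputs in $N_\gamma(P_0)$.

Starting from $P^\circ$, move mass $m$ from $u0$ to $v1$. The result lies in $\mathcal M_{a,b}$, because $(b-a)\xi=1-a$ and $(b-a)(1-\xi)=b-1$. Its distance from $P^{uv}$ is $m$, so $\mathrm{OPT}_{\rm TV}(P^{uv})\le m$.

Write $\Delta^u=\mathbf Q(P^u)-P^\circ$, and define $\Delta^v,\Delta^{uv}$ similarly. Let $A=(H\setminus\{u0\})\cup\{v1\}$. Since $P^{uv}(A)-P^\circ(A)=2m$, competitiveness gives

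$$\Delta^{uv}(A)\ge(2-K)m. \tag{10}$$

**Step 2: Each move alone contributes little.** For large $n$, Lemma A.3 applies with $s=0$. Thus $\mathbf Q(P^\circ)=P^\circ$, and each $\Delta$ is nonpositive on $H$ and nonnegative on $G$. Each also has total mass zero. It follows that

$$\Delta^u(A)\le\Delta^u(v1),\qquad \Delta^v(A)=-\Delta^v(G)+\Delta^v(v1)-\Delta^v(u0)\le-\Delta^v(u0).$$

Averaging the first bound over $v$ gives at most $\Delta^u(G)/N$. Averaging the second over $u$ gives at most $\Delta^v(G)/N$.

Run the sampler on all inputs with the same coins. Let $R^\circ,R^u,R^v$ be its query sets on $P^\circ,P^u,P^v$. The runs on $P^\circ$ and $P^u$ agree unless $u\in R^\circ$, so $\mathbb E\Delta^u(G)\le T/N$. The same holds for $v$. Hence

$$\mathbb E\big[\Delta^u(A)+\Delta^v(A)\big]\le2T/N^2. \tag{11}$$

**Step 3: The two moves rarely interact.** Let $I^\circ,I^u,I^v,I^{uv}$ indicate that the respective outputs lie in $A$, and put $Y=I^{uv}-I^u-I^v+I^\circ$.

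If $v\notin R^\circ\cup R^u$, then $I^{uv}=I^u$ and $I^v=I^\circ$, so $Y=0$. Likewise, $Y=0$ if $u\notin R^\circ\cup R^v$. Also, $u\notin R^\circ$ implies $R^u=R^\circ$. Therefore $Y\ne0$ requires one of the events

$$\{u\in R^\circ,\ v\in R^\circ\cup R^u\},\qquad\{v\in R^\circ,\ u\in R^v\}.$$

Their probabilities are at most $2T^2/N^2$ and $T^2/N^2$. Since $Y\le2$,

$$\mathbb E\big[\Delta^{uv}(A)-\Delta^u(A)-\Delta^v(A)\big]=\mathbb EY\le6T^2/N^2.$$

With (10) and (11), this gives $(2-K)m\le8T^2/N^2$. Equivalently, $T^2\ge(2-K)c\,2^n/64$. ∎

*Remark.* Apply the moves at all prefixes $u$ and $v$ at once. The resulting input has $\mathrm{OPT}_{\rm TV}\le c/2$ and is at distance $c$ from $P^\circ$. Its first conditional equals that of $P^\circ$, so a competitive one-pass $\varepsilon$-LDP sampler gives $H$ mass $bP_0(H)$. Lemma A.3 then forces the output to be $P^\circ$. Thus one pass needs the factor $2$ even at constant error.

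### B.3 Proof of Theorem 4.1

We may assume that $P\ll P_0$ and $\Phi<\infty$, since otherwise $\mathrm{OPT}_{\rm KL}(P)=\infty$. By Lemma A.2 it suffices to compare with $\Phi$. In each part, $Q$ is the output law.

**Part 1.** Let $A=ae^{-s/2}$ and $B=be^{s/2}$. Privacy follows from Theorem 3.1. By (6) and convexity,

$$D_{\rm KL}(P\|Q)\le\mathbb E_0\big[W^-F(L,A)+W^+F(L,B)\big].$$

The function $l\mapsto F(l,A)-\phi(l)$ is nonpositive at $A$. Its derivative is $\log(\mathrm{clip}(l;a,b)/A)\in[s/2,\varepsilon+s/2]$. Hence

$$F(l,A)-\phi(l)\le(\varepsilon+s/2)(l-A)_+-(s/2)(A-l)_+.$$

By (7), $(L-A)_+$ and $(A-L)_+$ have the same integral against $W^-P_0$. Using (9),

$$\mathbb E_0\big[W^-(F(L,A)-\phi(L))\big]\le\varepsilon\,\mathbb E_0[W^-(A-L)_+]\le\frac{2\varepsilon}s\,\mathbb E_0[W^-\phi(L)].$$

Similarly, $F(l,B)-\phi(l)\le(\varepsilon+s/2)(B-l)_+-(s/2)(l-B)_+$, which gives the same bound for $W^+$. Adding the two bounds yields $D_{\rm KL}(P\|Q)\le(1+2\varepsilon/s)\Phi$.

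**Part 2.** Let $A=a/3$ and $B=eb$. The mixture takes values in $\mathcal M_{a/6,\,eb}$, which proves privacy.

Let $W$ and $\tilde W$ be the weights of $\mathbf S_{A,B}$ and $\mathbf S_{0,B}$. By Lemma A.1, the functions $U=\tilde W^0-W^0$ and $V=\tilde W^+-W^+$ are nonnegative, with $U+V=W^-$. By (6),

$$\frac q{p_0}=W^0L+W^+B+U\,\frac{A+L}2+V\,\frac{A+B}2.$$

Put $X=\mathbb E_0[\tilde W^+L\log(L/B)]$. Apply concavity of the logarithm and drop $A$ from the last two terms. With (7), this gives

$$D_{\rm KL}(P\|Q)\le X+(\log2)\,\mathbb E_0[W^-L]=X+\frac a3(\log2)\,\mathbb E_0W^-. \tag{12}$$

For $r\in[a,b]$ we have

$$F(l,r)\ge l\log(l/B)+a,\qquad F(l,r)\ge\tfrac23a-l\log3.$$

The first inequality is immediate from $F(l,r)=l\log(l/r)-l+r$. The second follows from $F(l,r/3)\ge0$. Both therefore hold for $\phi(l)$.

Now use $U\le W^-\le\tilde W^++U\le1$ and $\phi\ge0$:

$$\begin{aligned}
\Phi&\ge\mathbb E_0[(\tilde W^++U)\phi(L)]\\
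&\ge X+a\,\mathbb E_0\tilde W^++\tfrac23a\,\mathbb E_0U-(\log3)\,\mathbb E_0[UL]\\
&\ge X+\frac a3(2-\log3)\,\mathbb E_0W^-.
\end{aligned}$$

Since $\log6<2$, this is at least the right side of (12), which proves Part 2. Applying concavity directly to (6) also shows

$$D_{\rm KL}(P\|\mathbf S_{0,eb}(P))\le X\le\Phi. \tag{13}$$

**Part 3.** Choose the integer $J\ge4$ with $16/s\le2^J<32/s$, and put $s_j=2^{j-J}$. For $1\le j<J$, let $Q_j=\mathbf S_{ae^{-s_j},\,be^{s_j}}(P)$ have weight $3\cdot4^{-j}$. Let $Q_J=\mathbf S_{0,eb}(P)$ have weight $4^{1-J}$. The weights sum to one, and we take $Q$ to be the mixture.

The likelihood ratio of $Q_j$ lies in $[a(1-s_j),b(1+2s_j)]$. The weighted mean of the $s_j$ is at most $2^{2-J}\le s/4$. So the ratio of $Q$ lies in $[a(1-s/4),b(1+s/2)]$, which gives $(\varepsilon+s)$-LDP.

By (4) and (9), $D_{\rm TV}(P,Q_j)\le2^{J-j}\Phi$ for all $j$. In particular, $D_{\rm TV}(P,Q)\le2^{J-1}\Phi$.

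As in the integral representation of [16], set $I(P,Q)=\int_1^\infty E_\lambda(P\|Q)\,d\lambda/\lambda$. For $u\ge v$ we have $F(u,v)=\int_1^\infty(u-\lambda v)_+\,d\lambda/\lambda$. For $u<v$ we have $0\le F(u,v)\le v-u$. Hence $I\le D_{\rm KL}\le I+D_{\rm TV}$.

Since $Q\ge4^{-j}Q_j$, we have $E_\lambda(P\|Q)\le E_{\lambda4^{-j}}(P\|Q_j)$. We split $I(P,Q)$ into three ranges.

- On $[1,4]$, use $E_\lambda(P\|Q)\le D_{\rm TV}(P,Q)$.
- On $[4^j,4^{j+1}]$ with $1\le j<J$, use $E_\lambda(P\|Q)\le D_{\rm TV}(P,Q_j)$.
- The integral over $[4^J,\infty)$ is at most $I(P,Q_J)\le\Phi$, by (13).

Together these give

$$D_{\rm KL}(P\|Q)\le\big[(1+\log4)2^{J-1}+(\log4)2^J+1\big]\Phi\le3\cdot2^J\Phi\le96\,\Phi/s.\qquad∎$$

### B.4 Proof of Corollary 4.2

Let $\nu$ be the essential infimum of the output densities $q_P$. It equals the infimum of a countable subfamily (see, e.g., [2]). Privacy therefore gives $\nu\le q_P\le e^\varepsilon\nu$ almost everywhere, for each $P$.

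Put $a=\int\nu\in[e^{-\varepsilon},1]$, $p_0=\nu/a$ and $b=e^\varepsilon a$. Then $\mathbf Q(P)\in\mathcal M_{a,b}$, so $\mathrm{OPT}_f(P)\le D_f(P\|\mathbf Q(P))$. Apply Theorems 3.1 and 4.1(2), noting that $1+\log6<3$. ∎

### B.5 Proof of Theorem 4.3

We first show that, for some $C=C(f,a,b)$,

$$F(l,r)\le C\big(\phi(l)+|l-r|\big)\qquad(l\ge0,\ \ a/2\le r\le2b). \tag{14}$$

For $l\in[a/2,2b]$, this holds because $f$ is Lipschitz on compact subsets of $(0,\infty)$. For $l>2b$, we have $1\le l/r\le(2b/a)(l/b)$. Monotonicity of $f$ on $[1,\infty)$ and a bounded number of doublings give $f(l/r)\le C'f(l/b)$. For $l<a/2$, we have $(a/2b)(l/a)\le l/r\le1$, and the same argument gives $f(l/r)\le C'f(l/a)$. This proves (14).

Let $A=ae^{-s/2}$ and $B=be^{s/2}$. Then $a/2\le A\le a(1-s/3)$ and $b(1+s/3)\le B\le2b$. By convexity, $f(1\pm r)/r$ is non-decreasing in $r$, so

$$(l-B)_++(A-l)_+\le\omega_f(s/3)\,\phi(l).$$

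By (4), the output $Q$ satisfies $D_{\rm TV}(P,Q)\le\omega_f(s/3)\Phi$. Integrating (14) with $r=q/p_0$ gives

$$D_f(P\|Q)\le C\big(1+2\omega_f(s/3)\big)\Phi.$$

Finally, $\omega_f(s/3)\ge\omega_f(1/2)>0$, so the constant term can be absorbed. ∎

### B.6 Proof of Theorem 4.4

**Step 1: The inputs.** Let $0<s\le1$ and $\delta=4s$. Take $(c,c',\sigma)=(b,a,1)$. When $\delta\le1/2$, we may instead take $(c,c',\sigma)=(a,b,-1)$. Define $\rho\in(0,1)$ by $\rho(b-a)=(1-\rho)c\delta$.

For small $m>0$, put $A=[0,m]\times[0,\rho]$ and $A'=[0,m]\times(\rho,1]$. Let $P$ have likelihood ratio

$$L=c'\ \text{ on }A,\qquad L=c(1+\sigma\delta)\ \text{ on }A',\qquad L=\frac{1-cm}{1-m}\ \text{ elsewhere}.$$

Its first marginal has density $c$ on $[0,m]$.

Consider the distribution with ratio $c'$ on $A$, ratio $c$ on $A'$, and constant ratio elsewhere. That constant is $1+O(m)$, so for small $m$ this distribution lies in $\mathcal M_{a,b}$. Since $f'(1)=0$,

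$$\mathrm{OPT}_f(P)\le mc\,f(1+\sigma\delta)+o(m).$$

**Step 2: The error of one pass.** For small $m$, the product of the first marginal of $P$ with the uniform law belongs to $\mathcal M_{a,b}$. By Lemma A.3 the sampler reproduces this product exactly. It cannot distinguish the product from $P$ before emitting $x_1$. Hence the density $q$ of $\mathbf Q(P)$ has average $c$ on $A\cup A'$.

Lemma A.3 also gives $\sigma(q-c)\le c\delta/2$, because $e^s\le1+2s$ and $e^{-s}\ge1-s$. The average $\bar q$ of $q$ on $A$ therefore satisfies

$$\sigma(c-\bar q)\le\frac{(1-\rho)c\delta}{2\rho}=\frac{b-a}2.$$

So $(a+b)/2$ lies between $c'$ and $\bar q$. By Jensen's inequality and $F\ge0$,

$$D_f(P\|\mathbf Q(P))\ge m\rho\,F\big(c',(a+b)/2\big).$$

Letting $m\to0$ gives

$$K\ge\frac{\delta\,F\big(c',(a+b)/2\big)}{(c\delta+b-a)\,f(1+\sigma\delta)}. \tag{15}$$

**Step 3: Conclusion.** The two choices of $\sigma$ prove the bound in Part 1. An $\varepsilon$-LDP sampler is $(\varepsilon+s)$-LDP for every $s>0$, and $\omega_f(4s)\to\infty$ as $s\to0$. This settles the case $s=0$.

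For KL divergence take $\sigma=1$. We have $f(1+\delta)\le\delta^2/2$ and $F(a,(a+b)/2)\ge(b-a)^2/(8b)$. With $r=1-e^{-\varepsilon}$, (15) gives

$$K\ge\frac{r^2}{4\delta(\delta+r)}.$$

Put $\bar\varepsilon=\min\{\varepsilon,1\}$. Then $\bar\varepsilon/2\le r\le\bar\varepsilon$ and $\delta\le4\bar\varepsilon$, so $K\ge\bar\varepsilon/(320s)$. ∎

### B.7 Proof of Theorem 5.1

The sampler first replaces its input by a member of $\mathcal N$, so it suffices to consider inputs in $\mathcal N$.

**Step 1: Accuracy.** At every prefix,

$$\alpha\kappa_1+(1-\alpha)\kappa_0=p_0(\cdot\mid y),\qquad c_2\alpha\,\kappa_1+(1-c_2\alpha)\kappa_0=p(\cdot\mid y).$$

The kernel from $z$ to $x$ thus maps $\beta_1$ to $P$, and it maps $\pi$ to $\mathbf B_\pi(P)$. By data processing,

$$D_f(P\|\mathbf B_\pi(P))\le D_f(\beta_1\|\pi). \tag{16}$$

**Step 2: Privacy.** Let $X\sim P_0$. Given $X$, draw independent bits $Z_t$ with

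$$\Pr(Z_t=1\mid X)=\frac{\alpha\,\kappa_1(X_t\mid X_{<t})}{p_0(X_t\mid X_{<t})}.$$

The output density is $\sum_z\pi(z)\prod_t\kappa_{z_t}(x_t\mid x_{<t})$, so

$$\frac{d\mathbf B_\pi(P)}{dP_0}(X)=\mathbb E[\psi(Z)\mid X]. \tag{17}$$

For a second input $P'$, construct $Z'$ in the same way, independently of $Z$ given $X$. By Jensen's inequality,

$$E_\lambda\big(\mathbf B_\pi(P)\|\mathbf B_\pi(P')\big)\le\mathbb E\,V_n(Z,Z').$$

Given $(X_{<t},Z_{<t},Z'_{<t})$, the symbol $X_t$ has density $p_0(\cdot\mid X_{<t})$. Both $Z_t$ and $Z'_t$ are then $\mathrm{Ber}(1/k)$. Their joint law is determined by the probability of $(1,1)$, which lies in $[0,1/k]$. It is therefore a mixture of the two couplings appearing in (5).

Hence $V_t(Z_{\le t},Z'_{\le t})$ is a supermartingale, and $\mathbb E\,V_n(Z,Z')\le\delta_\pi(\lambda)$. By (2), $\mathbf B_\pi$ is $g$-FLDP for every $\pi\in\Pi_g$.

**Step 3: A finite family of inputs.** Let $U_t(x)$ be the conditional distribution function of the first coordinate of $x_t$ under $P_0(\cdot\mid x_{<t})$, evaluated at that coordinate. Under $P_0$, the variable $U_t$ is uniform given the past. So the indices $i_t=\max\{1,\lceil kU_t\rceil\}$ form a uniform leaf $i\in[k]^n$ of the rooted $k$-ary tree.

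A *marking* $\sigma$ selects one child of every internal vertex. Let $z_\sigma(i)\in\{0,1\}^n$ record which steps on the path to $i$ are marked. Define $P_\sigma\in\mathcal N$ to have conditional likelihood ratio $c_2$ on marked steps and $c_1$ on the others. The law of $i$ under $P_\sigma$ is

$$\tilde P_\sigma(i)=k^{-n}\,\frac{\beta_1}{\beta_0}\big(z_\sigma(i)\big).$$

**Step 4: Symmetrization.** Let $\mathbf Q$ be any $g$-FLDP sampler, and let $\tilde Q_\sigma$ be the law of $i$ under $\mathbf Q(P_\sigma)$. The finite automorphism group $\Gamma$ of the tree acts on leaves and on markings. Define

$$\bar Q_\sigma(i)=\frac1{|\Gamma|}\sum_{h\in\Gamma}\tilde Q_{h\sigma}(hi).$$

If $z_\sigma(i)=z_{\sigma'}(i')$, some $h\in\Gamma$ maps $(\sigma,i)$ to $(\sigma',i')$. To build it, work down from the root, matching marked children to marked children and the path to $i$ to the path to $i'$. Consequently,

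$$\bar Q_\sigma(i)=k^{-n}\psi(z_\sigma(i))$$

for a single function $\psi$, and $\pi=\psi\beta_0$ is a probability distribution.

We have $\tilde P_{h\sigma}(hi)=\tilde P_\sigma(i)$. Convexity and data processing therefore give

$$D_f(\beta_1\|\pi)=D_f(\tilde P_\sigma\|\bar Q_\sigma)\le\sup_{P\in\mathcal N}D_f(P\|\mathbf Q(P)).$$

For the same reasons, $E_\lambda(\bar Q_\sigma\|\bar Q_{\sigma'})\le\delta_g(\lambda)$ for all $\sigma,\sigma'$ and $\lambda$.

**Step 5: Feasibility of $\pi$.** Fix $\lambda$, and let $\sigma$ always mark child $1$. Define $\sigma'$ from the root down. At each vertex, evaluate (5) at the two bit strings accumulated so far. Mark child $1$ if the first expression attains the maximum, and child $2$ otherwise. Backward induction gives

$$\delta_\pi(\lambda)=k^{-n}\sum_iV_n\big(z_\sigma(i),z_{\sigma'}(i)\big)=E_\lambda(\bar Q_\sigma\|\bar Q_{\sigma'})\le\delta_g(\lambda).$$

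Thus $\pi\in\Pi_g$, and Step 4 gives the lower bound matching (16). The minimum is attained by compactness and lower semicontinuity. ∎

### B.8 Proof of Theorem 5.2

Let $\Pi$ be the set of distributions $\pi$ with $a\beta_0\le\pi\le e^\varepsilon a\beta_0$ for some $a$. This set and the objective $D_f(\beta_1\|\pi)$ are convex and invariant under permutations of the bits. An exchangeable minimizer therefore exists, and $\min_{\pi\in\Pi}D_f(\beta_1\|\pi)$ equals the value in the theorem.

**Step 1: Upper bound.** Equations (16) and (17) do not use integrality. For $\pi\in\Pi$, (17) shows that $\mathbf B_\pi$ takes values in $\mathcal M_{a,e^\varepsilon a}$, so it is $\varepsilon$-LDP. Its risk is bounded by (16).

**Step 2: Lower bound.** Choose independent events $A_1,A_2,\ldots\subset[0,1]$ of Lebesgue measure $\alpha$. With $U_t$ as in Appendix B.7, put $z^j_t=\mathbf 1\{U_t\in A_j\}$. Let $P_j\in\mathcal N$ have conditional likelihood ratio $c_2$ when $z_t^j=1$ and $c_1$ otherwise.

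Under $P_j$, the vector $z^j$ has law $\beta_1$. Under $P_0$, the vectors $z^1,z^2,\dots$ are independent with law $\beta_0$. If $P_0=H^{\otimes n}$, each $P_j$ is an i.i.d. law.

Let $\mathbf Q$ be $\varepsilon$-LDP and put $Q_j=\mathbf Q(P_j)$. These laws are mutually absolutely continuous, so one $P_0$-null set carries all their singular parts. Replace any output in that set by a fresh draw from $P_0$. This post-processing preserves privacy and fixes every $P_j$, so it does not increase the error. We may thus assume $Q_j\ll P_0$.

Let $\nu=\inf_j dQ_j/dP_0$ and $a=\mathbb E_0\nu$. Then $\nu\le dQ_j/dP_0\le e^\varepsilon\nu$. For each $z$, the variables $\mathbf 1\{z^j=z\}-\beta_0(z)$ are bounded and orthogonal in $L^2(P_0)$. Bessel's inequality and approximation of $\nu$ in $L^1(P_0)$ give

$$\mathbb E_0\big[\nu\,\mathbf 1\{z^j=z\}\big]\longrightarrow a\,\beta_0(z).$$

Hence any limit point $\pi$ of the laws of $z^j$ under $Q_j$ belongs to $\Pi$. By data processing and lower semicontinuity,

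$$D_f(\beta_1\|\pi)\le\sup_jD_f\big(P_j\|\mathbf Q(P_j)\big).$$

This proves the lower bound on $\mathcal N$, and also on its i.i.d. members when $P_0=H^{\otimes n}$. ∎
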